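# Curvature-Free Approximation of DR-Submodular Cover with Subadditive Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Soma and Yoshida gave a bicriteria algorithm for covering a DR-submodular function on $\{0,\dots,r\}^n$ at minimum subadditive cost. Its ratio is proportional to the curvature of the cost, which can be of order $nr$. We remove this dependence for all monotone subadditive costs. Our randomized polynomial-time algorithm covers a $1-\delta$ fraction of the target at $O(\sqrt{n\ln(e/\delta)})$ times the optimal cost, for every $r$ and every $\delta\ge\exp(-e^{\sqrt{\ln n}})$. For bounded $r$, the ratio improves by a further factor of $\sqrt{\ln n}$. We prove value-oracle lower bounds that match these ratios up to constants, for large $r$ and for bounded $r$ respectively. We also show that the curvature cannot be avoided for nonmonotone costs.

## 1 Introduction

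Let $S$ be a set of $n\ge2$ elements, and let $\chi_s$ be the unit vector of $s\in S$. A function $f:\mathbb Z_+^S\to\mathbb R_+$ is *DR-submodular* if $f(x+\chi_s)-f(x)$ is nonincreasing in $x$ for every $s$. A function $c:\mathbb Z_+^S\to\mathbb R_+$ is *subadditive* if $c(x+y)\le c(x)+c(y)$. For monotone DR-submodular $f$ and subadditive $c$, the *DR-submodular cover problem* of Soma and Yoshida [10] is

$$\text{minimize } c(x)\quad\text{subject to } f(x)\ge\alpha,\quad \mathbf 0\le x\le r\mathbf 1. \tag{1}$$

Their main theorem gives a vector with $f(x)\ge(1-\delta)\alpha$ and cost at most $(1+3\epsilon)\rho(1+\ln(d/\beta))$ times the optimum. Here $d=\max_s f(\chi_s)$, and $\beta$ is the least positive increment of $f$. The *curvature* $\rho$ is the least value of $\sum_s x^*(s)c(\chi_s)/c(x^*)$ over optimal solutions $x^*$.

This guarantee is strong for nearly linear costs. Two common economies of scale make it weak.

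**Fixed Charges:** If we pay for installing a sensor but not for its energy level, then $\rho$ can be as large as $r$.

**Shared Infrastructure:** Suppose that half of the sites charge $1$ per unit, while a single payment of $2$ opens all the other sites. Let $f(x)=\|x\|_1$ and $\alpha=nr/2$. The algorithm of [10] compares only the unit costs $c(\chi_s)$, so it pays $nr/2$ where $2$ suffices.

Both costs are monotone. We ask what ratio is achievable when monotonicity and subadditivity are all that is known about $c$.

### 1.1 Our Contribution

Throughout, $0<\delta<1$ and $T:=\ln(e/\delta)$.

**Approximation Guarantee:** For monotone subadditive costs, Theorem 3.2 gives the ratios

$$O\Bigg(\sqrt{nT\Big(1+\frac{\ln T}{\sqrt{\ln n}}\Big)}\Bigg)\qquad\text{and, if } T\le \frac{n}{\ln^2 n},\qquad O\Bigg(\sqrt{\frac{nT\ln (2r)}{\ln n}}\Bigg).$$

Neither involves $\rho$, $d$ or $\beta$, and the first does not involve $r$. To our knowledge, no $o(n)$ ratio was known for these costs, even when $r=1$.

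**Optimality:** For $\delta\le1/2$, Theorems 3.2 and 4.1 determine the best ratio achievable with polynomially many queries in two regimes.

| Range of $r$ | Range of $T$ | Optimal ratio |
|---|---|---|
| $n^{\ln n}\le r\le 2^{\mathrm{poly}(n)}$ | $\ln T=O(\sqrt{\ln n})$ | $\Theta(\sqrt{nT})$ |
| $r=O(1)$ | $T\le n^{0.9}$ | $\Theta(\sqrt{nT/\ln n})$ |

Both rows include constant and inverse-polynomial $\delta$. In particular, the lattice problem is strictly harder than the set problem. For nonmonotone costs, we prove an $\Omega(nr)$ lower bound.

**Running Time:** The expected running time is polynomial in $n$ and $\log r$. Its degree is very large, so the improvement over [10] concerns the ratio and not the speed.

### 1.2 Related Work

Wolsey [13] analyzed the greedy algorithm for linear costs, and Wan et al. [12] extended the analysis to submodular costs through the curvature. Crawford, Kuhnle and Thai [4] allow an approximate oracle for $f$, again with ratios proportional to the curvature. Chen and Crawford [3] give fast bicriteria algorithms for the cardinality cost.

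The closest curvature-free results require a *submodular* cost. Svitkina and Fleischer [11] obtain ratio $O(\sqrt{n/\ln n})$ when $f$ is a cardinality function and $\delta=1/2$, and they prove a matching lower bound. For general $f$, Iyer and Bilmes [8] use the ellipsoidal approximation of [7]. Their ratio is $O(\sqrt n\log n)$ times a factor at most logarithmic in $d$. The reduction of Ene and Nguyen [6] carries set-function results to DR-submodular functions, using $O(n\log r)$ elements. These methods rely on submodular minimization or on polymatroids, and neither tool applies to subadditive costs.

We use several existing ideas.

- Exploiting events of inverse-polynomial probability to save a factor $\sqrt{\ln n}$ comes from [11]. Our lower bounds follow the indistinguishability method used there.
- Analyzing a slowly mixing chain through its entropy production is the method of locally stationary distributions of Liu et al. [9].
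- Lemma 2.2 uses a path comparison in the style of [5].
- The Poisson clocks in Lemma 2.1 are as in [1].

### 1.3 Organization of This Paper

Section 2 collects our tools. Section 3 presents the algorithm and the main theorem. Section 4 gives the lower bounds, Section 5 proves the main theorem, and Section 6 concludes. The two lemmas of Section 2 are proved in the appendices.

## 2 Preliminaries

We access $f$ and $c$ through value oracles and count real operations at unit cost. We assume that (1) is feasible, with optimal value $\mathrm{OPT}$, and we normalize $c(\mathbf 0)=0$. Except in Proposition 4.2, $c$ is monotone. Hence $c(x\vee y)\le c(x)+c(y)$, where $\vee$ is the coordinatewise maximum.

Define the *residual* and the *gain* by

$$R(x):=\max\{0,\,1-f(x)/\alpha\},\qquad g(y\mid x):=R(x)-R(x\vee y).$$

An *atom* is a vector $l\chi_s$. We use finite sets $U$ in which each element $u$ carries an atom $e_u$. For $X\subseteq U$, put $[X]:=\bigvee_{u\in X}e_u$, and let $X_u\in\{0,1\}$ indicate whether $u\in X$. For $v\in\mathbb R_+^U$, let $P_v$ be the law of the subset that contains each $u$ independently with probability $1-e^{-v_u}$.

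**Lemma 2.1.** *The gain $g(y\mid x)$ is nonincreasing in $x$, and $g(y\vee y'\mid x)\le g(y\mid x)+g(y'\mid x)$. For $Y\sim P_v$,*

$$\sum_u v_u\,\mathbf E\,g(e_u\mid x\vee[Y])\ \le\ \mathbf E\,g([Y]\mid x)\ \le\ \sum_u v_u\,g(e_u\mid x). \tag{2}$$

*If $v_u=a\le1$ for all $u$, then $\mathbf E\,g([Y]\mid x)\ge\frac a2\,g([U]\mid x)$.*

Next, fix a positive vector $\pi\in\mathbb R^U$, an energy $H:2^U\to\mathbb R$, and a distribution $\mu$ on $2^U$. Put $p_u:=1-e^{-\pi_u}$ and

$$\phi(X):=\frac{\mu(X)e^{H(X)}}{P_\pi(X)},\qquad C(X,u):=P_\pi(X)\,p_u\min\{e^{-H(X)},e^{-H(X+u)}\},$$

$$\mathcal D:=\sum_X\sum_{u\notin X}C(X,u)\,|\phi(X)-\phi(X+u)|.$$

Thus $\mathcal D$ measures how far $\mu$ is from detailed balance for the Metropolis chain. For $v\in\mathbb R_+^U$, put

$$\Sigma_v(X):=\sum_u v_u\Big(\frac{X_u}{p_u}-1\Big),\qquad V_v:=\sum_u\frac{v_u^2}{p_u}.$$

The next lemma is our main tool. It says that a nearly balanced distribution must favor any group of elements that is useful and jointly cheap. No mixing assumption is needed. Set $B:=9\ln n$.

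**Lemma 2.2.** *Let $n\ge44$, $1\le\lambda\le n^2$, $\mathbf 0\le v\le p$ and $\sum_u v_u\le n$. Suppose that for all $X\subseteq U$ and $Y\subseteq\operatorname{supp}v$,*

$$H(X\cup Y)\le H(X)+\ln n-\lambda G(X,Y),$$

*where $G(X,Y)\in[0,1]$ is subadditive in $Y$ under unions. Put $\Gamma_v(X):=\mathbf E_{Y\sim P_v}G(X,Y)$. Then*

$$\mathbf E_{X\sim\mu}\Big[\frac\lambda2\Gamma_v(X)-\Sigma_v(X)-2V_v\Big]\le B+1+n^{27}\mathcal D.$$

**Fact 2.3** ([2, Theorem 2.2]). *Consider $I$ rounds of exponential weights on $m$ experts, with losses in $[-G_0,G_0]$, uniform initial weights and step size $\sqrt{2\ln m/I}/G_0$. For every loss sequence, the total weighted loss exceeds the total loss of any fixed expert by at most $G_0\sqrt{2I\ln m}$.*

## 3 Algorithm for the DR-submodular Cover

The algorithm keeps a distribution $\nu_s$ over the possible values of each coordinate. In every round it turns $\nu$ into a candidate solution by annealing, and then updates $\nu$ by exponential weights. The losses are designed so that poor candidates force large regret against a near-optimal solution.

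**Levels and Budget.** Let $\mathcal L$ consist of $0$, $r$, and the integers $1,2,4,\dots$ below $r$. Put $L:=|\mathcal L|=O(\ln(2r))$. Round each coordinate of an optimal solution up to $\mathcal L$. This at most doubles each coordinate, so the result $z^*$ is feasible and $c(z^*)\le2\,\mathrm{OPT}$.

Put $\mathcal L_s(t):=\{l\in\mathcal L:c(l\chi_s)\le t\}$. Let $t_0$ be the least $t$ for which the vector $(\max\mathcal L_s(t))_{s\in S}$ is feasible, and call that vector $x^0$. Then

$$t_0\le c(z^*)\le2\,\mathrm{OPT}\le2c(x^0)\le2nt_0 .$$

So $x^0$ is a feasible $2n$-approximation, and we may assume $t_0>0$. One of the values $t=2^jt_0$ with $0\le j\le\lceil\log_2 (2n)\rceil$ satisfies $c(z^*)\le t\le4\,\mathrm{OPT}$.

**Parameters.** There are two schemes, *coarse* and *exact*. Put $C_0:=2^{14}$, $K:=\lceil\sqrt{\ln n}\rceil$, $k:=\lceil\log_2(9C_0T)\rceil$, and

$$N:=4n(1+k/K)\ln n\ \ \text{(coarse)},\qquad N:=nL\ \ \text{(exact)}.$$

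Let $\sigma:=B/N$, and let $q$ be the least number of the form $2^j$, $j\in\mathbb Z$, with $q^2\ge C_0\sigma T$. Set

$$J:=q/\sigma,\qquad \lambda:=BJ/T,\qquad M:=\lceil2C_0T\rceil+2.$$

Then

$$C_0T\le\sigma J^2<4C_0T. \tag{3}$$

We assume that $n$ is sufficiently large, $T\le n$, $q\le1$, and, in the exact scheme, $L\le n$. The other cases are handled at the end of Section 5. These assumptions give $N\le n^2$ and $q\ge1/n$. They also give $1\le\lambda\le n^2$, since (3) implies $J\ge C_0T$ and $\lambda^2\le4C_0BN$.

**Cells.** Given a distribution $\nu_s$ with support $\mathcal L_s(t)$, define

$$\zeta_s(\omega):=\max\{l\in\mathcal L_s(t):\nu_s(\{l':l'\ge l\})\ge\omega\}\qquad(0<\omega\le1).$$

This function is nonincreasing, and $\zeta_s^{-1}(l)$ is an interval of length $\nu_s(l)$. For each $s$ we partition $(0,1]$ into intervals called *cells*. A cell with right endpoint $\theta$ carries the atom $\zeta_s(\theta)\chi_s$.

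In the exact scheme, the cells are the intervals $\zeta_s^{-1}(l)$.

In the coarse scheme, let $\theta_0$ be the largest power of two that is at most $1/(2n)$. Put $\mathcal T:=\{\theta_0,2\theta_0,4\theta_0,\dots,1\}$ and $\kappa:=2^{-k}q$. For $\theta\in\mathcal T$, set

$$b_\theta:=\begin{cases}q&\text{if }\theta\ge q,\\ \theta/K&\text{if }\kappa\le\theta<q,\\ \theta&\text{if }\theta<\kappa.\end{cases}$$

One cell is $(0,\theta_0]$. For $\theta\in\mathcal T\setminus\{1\}$, the *block* $(\theta,2\theta]$ is a single cell if $\theta\ge q$. Otherwise it is cut into cells of length $b_\theta$. Each coordinate has at most $1+\log_2(4n)+kK\le N/n$ cells.

Thus both schemes have at most $N$ cells in total. Let $U$ consist of $M$ copies of each cell, and let $y_u$ be the length of the cell of $u$.

The coarse scheme also uses a *background* set $A:=S\times\mathcal T$. Its element $i=(s,\theta)$ has atom $e_i:=\zeta_s(\theta)\chi_s$ and weight $b_i:=b_\theta$. In the exact scheme, $A:=\emptyset$.

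**Energy.** A state is a pair $X\subseteq U$, $W\subseteq A$. We write $w:=[W]$ and $x:=[X]\vee w$. At time $\tau\in[0,J]$, put

$$a:=\sigma\tau,\qquad \pi_u:=\frac{\sigma\tau^2y_u/2+2q}{M},\qquad p_u:=1-e^{-\pi_u},$$

$$H(X):=\frac{\ln n}{t}\big(c([X])+c(w)\big)+\lambda\ln(R(x)+\delta).$$

By (3) we have $\pi_u\le1$, and therefore

$$p_u\ge\pi_u/2\ge q/M\ge a/M. \tag{4}$$

**Losses.** For $\omega\in(0,1]^S$, let $z_s:=\zeta_s(\omega_s)\chi_s$. Let $\tilde z_s\le z_s$ be the atom of the cell of $s$ that contains $\omega_s$. Let $v=v(\omega)\in\mathbb R_+^U$ equal $a/M$ on the copies of these $n$ cells, and zero elsewhere. Draw a fresh $Y'\subseteq A$ from $P_b$, and put $x':=x\vee[Y']$. Define

$$\psi_1(\omega):=-\Sigma_v(X)-2V_v,$$

$$\psi_2(\omega):=\frac{\lambda a}{8(R(x)+\delta)}\Bigg[\sum_{s:\,\omega_s>q}\big(2g(\tilde z_s\mid x')-g(z_s\mid x')\big)-\sum_{s:\,\omega_s\le q}\big(g(z_s\mid x)-g(\tilde z_s\mid x)\big)\Bigg],$$

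$$\psi_3(\omega):=\ln n\sum_{\substack{i=(s,\theta)\in A\\ \theta\ge\max\{\kappa,\omega_s\}}}\frac{b_\theta}{\theta}\Big(\frac at\big(c(w\vee e_i)-c(w)\big)-\frac\sigma\theta\Big).$$

In the exact scheme, set $\psi_2=\psi_3=0$ instead. The sum $\psi:=\psi_1+\psi_2+\psi_3$ splits as $\sum_s\psi^s(\omega_s)$, where each $\psi^s$ is a step function with polynomially many pieces. The *loss of level $l$ at $s$* is $J-\tau$ times the average of $\psi^s$ over $\zeta_s^{-1}(l)$.

All losses are bounded in absolute value by a fixed polynomial $G_0$ in $n$. Indeed, $J,\lambda\le n^2$, $|U|=O(n^3)$, $v_u\le p_u$ and $\theta\ge1/(4n)$. Moreover, every gain above is at most $R(x)$, and every atom costs at most $t$. Put $I:=\lceil2n^2G_0^2\ln L\rceil$.

---

**Algorithm 1** Annealing with Exponential Weights

1. Record $x^0$.
2. **For** each $t=2^jt_0$ with $0\le j\le\lceil\log_2(2n)\rceil$, make every $\nu_s$ uniform on $\mathcal L_s(t)$ and repeat the following round $I$ times.
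   - (a) Build $U$ and $A$ from $\nu$. Set $X=W=\emptyset$, and draw a final time uniformly from $[0,J]$.
   - (b) From time $0$ to the final time, simulate independent Poisson clocks:
     - Each $i\in A$ enters $W$ at rate $ab_i$.
     - Each $u\in U$ rings at rate $Q:=n^{54}|U|$. When it rings, form $X'$ from $X$ by redrawing $X_u$ with mean $p_u$. Move to $X'$ with probability $\min\{1,e^{H(X)-H(X')}\}$.
   - (c) Record $x$. Compute the losses at the final time, and update each $\nu_s$ as in Fact 2.3.
3. **Return** the cheapest recorded vector with $R(x)\le\delta$.

---

**Definition 3.1** ([10]). A *$(\gamma,\delta)$-bicriteria solution* is an integer vector $\mathbf 0\le x\le r\mathbf 1$ with $c(x)\le\gamma\,\mathrm{OPT}$ and $f(x)\ge(1-\delta)\alpha$.

**Theorem 3.2.** *Let $f$ be monotone DR-submodular and let $c$ be monotone subadditive. In expected time polynomial in $n$ and $\log r$, and with probability at least $1-2^{-n}$, one can find a $(\gamma,\delta)$-bicriteria solution with*

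- *(a) $\gamma=O\Big(\sqrt{nT\,(1+\ln T/\sqrt{\ln n})}\Big)$;*
- *(b) $\gamma=O\Big(\sqrt{nT\ln(2r)/\ln n}\Big)$, provided that $T\le n/\ln^2n$.*

### 3.1 Discussion

**Small Curvature.** We can also run the algorithm of [10] and keep the cheaper output. The resulting ratio is the minimum of theirs and ours.

**Integer-valued Case.** As noted in [10], if $f$ and $\alpha$ are integral, then taking $\delta=1/(2\alpha)$ yields a feasible solution. For $r=1$ and polynomially bounded $\alpha$, part (b) gives a feasible $O(\sqrt n)$-approximation. This improves on [8] even for submodular costs.

**Lattice Submodularity.** The proof uses DR-submodularity only through the weaker inequality $f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)$. Theorem 3.2 therefore holds for all monotone lattice submodular $f$.

## 4 Lower Bounds

In this section, an algorithm *has ratio $\gamma$* if it returns a $(\gamma,\delta)$-bicriteria solution with probability at least $1/2$ on every feasible instance. We may assume that it queries its own output.

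We use the argument of [11]. Suppose that a random instance differs from a fixed *reference* instance at any fixed query with probability at most $\eta$. Fix the algorithm's coins, and take a union bound over the queries it makes on the reference instance. If their number is $o(1/\eta)$, then with probability $1-o(1)$ the algorithm sees only reference values.

### 4.1 Monotone Costs

**Theorem 4.1.** *Fix $h>0$. Let $\delta\le1/2$, $T\le n^{0.9}$, and $m:=\min\{1+\lfloor\log_n r\rfloor,\ \lceil\frac1{40}\log_2n\rceil\}$. Every algorithm for monotone subadditive costs that makes at most $n^h$ queries has ratio $\Omega(\sqrt{nTm/\ln n})$.*

*Proof.* Let $n$ be large and put $\Lambda:=mT/48$. For $1\le i\le m$, put

$$\ell_i:=n^{i-1},\qquad q_i:=2^{m-i}\sqrt{\frac{\ln n}{n\Lambda}},\qquad w_i:=\frac1{nq_i}.$$

Then $\ell_m\le r$, $q_1T\le1/2$ and $w_i\le w_m\le n^{-0.05}$. Let $t:=C_hw_m\ln n=C_h\sqrt{\Lambda\ln n/n}$, where $C_h$ is a large constant.

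Draw $\omega_s\in(0,1]$ uniformly and independently, and set $S_i:=\{s:\omega_s\le q_i\}$. For $S'\subseteq S$, write

$$u_i(x,S'):=w_i\sum_{s\in S'}\min\{1,x(s)/\ell_i\}.$$

*The function $f$.* Let $\varphi(y):=e^{-y}$ for $y\le1$, and $\varphi(y):=(2-y)_+/e$ for $y\ge1$. This function is convex, nonincreasing, and at most $e^{-y}$. Set $\alpha:=1$ and

$$R_i(x):=e^{-4u_i(x,S\setminus S_i)}\,\varphi\big(4u_i(x,S_i)\big),\qquad f(x):=1-\frac1m\sum_{i=1}^m\frac{(R_i(x)-\delta/2)_+}{1-\delta/2}.$$

Each factor of $R_i$ is a convex nonincreasing function of a separable, concave, nondecreasing function. So each factor is nonnegative and nonincreasing, and its decrements under $x\mapsto x+\chi_s$ are nonincreasing in $x$. Products and the map $y\mapsto(y-\delta/2)_+$ preserve these properties. Hence $f$ is monotone DR-submodular.

The reference function $f^0$ replaces each $R_i$ by $e^{-4u_i(x,S)}$. Fix $x$ and $i$. If $4u_i(x,S)\ge T$, the $i$th terms of both $f$ and $f^0$ vanish. Otherwise $4u_i(x,S_i)$ has mean at most $q_1T\le1/2$. By the Chernoff bound, it exceeds $1$ with probability at most $e^{-1/(24w_i)}$. Thus $\Pr[f(x)\ne f^0(x)]\le m\exp(-n^{0.05}/24)$.

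*The cost.* Let $c_1(x):=\sum_iu_i(x,S\setminus S_i)$ and

$$c_0(x):=\mathbf E\,c_1(x)\ge\tfrac12\sum_iu_i(x,S).$$

Put $\hat c_j:=\min\{c_j,\Lambda\}$ for $j=0,1$. Define $c(\mathbf 0):=0$ and, for $x\ne\mathbf 0$,

$$c(x):=3t+\operatorname{median}\{\hat c_0(x),\ \hat c_1(x)-t,\ \hat c_1(x)+t\}.$$

This function is monotone. It is subadditive because $\hat c_1$ is subadditive and $\hat c_1+2t\le c\le\hat c_1+4t$ away from $\mathbf 0$. The reference cost is $3t+\hat c_0$ away from $\mathbf 0$.

Fix $x\ne\mathbf 0$. The contribution of $s$ to $c_1(x)$ is a constant minus $\sum_iw_i\xi_i\mathbf 1[\omega_s\le q_i]$, where $\xi_i:=\min\{1,x(s)/\ell_i\}$. This sum lies in $[0,2w_m]$, and its second moment is at most

$$2\sum_iw_i\xi_iq_i\sum_{i'\le i}w_{i'}\le\frac4n\sum_iw_i\xi_i .$$

So $\operatorname{Var}c_1(x)\le8c_0(x)/n$. With $\theta:=\min\{1,\Lambda/c_0(x)\}$, we get $\operatorname{Var}(\theta c_1(x))\le8\Lambda/n=8w_m^2\ln n$. Bernstein's inequality gives

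$$\Pr\big[|\theta c_1(x)-\hat c_0(x)|>t\big]\le2\exp\Big(-\frac{C_h^2\ln n}{16+4C_h/3}\Big)\le n^{-h-1}.$$

Outside this event, $|\hat c_1(x)-\hat c_0(x)|\le t$. This is immediate if $\theta=1$, and otherwise follows from $c_1(x)\ge\theta c_1(x)\ge\Lambda-t$. In either case $c(x)$ equals its reference value.

*The gap.* Let $z(s):=\max\{\ell_i:s\in S_i\}$, with $z(s):=0$ for $s\notin S_1$. With probability $1-o(1)$, we have $|S_i|\ge nq_i/2$ for all $i$, and then $f(z)=1$. If $s\notin S_i$, then $z(s)\le\ell_i/n$. Hence $c_1(z)\le\sum_iw_i\le t$, and $\mathrm{OPT}\le5t$.

Now suppose that $f^0(x)\ge1-\delta$. Then $\frac1m\sum_ie^{-4u_i(x,S)}\le3\delta/2$. Jensen's inequality and $\delta\le1/2$ give

$$\sum_iu_i(x,S)\ge\frac m4\ln\frac2{3\delta}\ge\frac{mT}{24}.$$

So the reference cost of $x$ is at least $\Lambda$. The ratio is therefore at least $\Lambda/(5t)=\Omega(\sqrt{nTm/\ln n})$. $\square$

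### 4.2 Nonmonotone Costs

**Proposition 4.2.** *Let $\delta\le1/2$ and let $n$ be large. Every algorithm for general subadditive costs that makes at most $1.1^n$ queries has ratio at least $nr/20$, even when $f(x)=\|x\|_1$ and $\rho\le nr$.*

*Proof.* Let $\alpha:=nr/10$, and draw $z$ uniformly from $\{0,\dots,r\}^S$. The cost

$$c(x):=\min\Big\{\alpha,\ \min_{j\in\mathbb Z_+:\,jz\le x}\big(j+\|x-jz\|_1\big)\Big\}$$

is subadditive. It has $\rho\le nr$, because $c(\chi_s)\le1\le c(x)$ for $x\ne\mathbf 0$. The reference cost is $\min\{\alpha,\|x\|_1\}$.

With probability $1-o(1)$, we have $0.4nr\le\|z\|_1\le0.6nr$, and then $\mathrm{OPT}\le1$. On this event, a discrepancy at $x$ requires some $j\ge1$ with $jz\le x$ and $\|x\|_1\le0.7jnr$. This forces $z\le0.7nr\,x/\|x\|_1$. By the AM–GM inequality, that has probability at most $\big(\frac{1+0.7r}{1+r}\big)^n\le0.85^n$ for fixed $x$. Every acceptable output has reference cost at least $\alpha/2$. $\square$

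## 5 Proof of Theorem 3.2

Fix a guess $t$ with $c(z^*)\le t\le4\,\mathrm{OPT}$. Consider one round, conditioned on its distributions $\nu$. Fix any $\omega^*$ with $\zeta_s(\omega^*_s)=z^*(s)$ for all $s$. Write $\bar\psi_j$ for the average of $\psi_j$ over uniform $\omega\in(0,1]^S$, and put

$$\Delta_j:=\bar\psi_j-\psi_j(\omega^*)\qquad(j=1,2,3).$$

For the analysis, let the process run on all of $[0,J]$. The evolution of $W$ does not depend on $X$. Conditioned on the path of $W$, let $\mu$ be the law of $X$ at time $\tau$. Our potential is the *free energy*

$$F(\tau):=\sum_X\mu(X)\ln\phi(X)=\mathrm{KL}(\mu\,\|\,P_\pi)+\mathbf E_\mu H .$$

We also put

$$G(X,Y):=\frac{g([Y]\mid x)}{R(x)+\delta},\qquad \Gamma:=\Gamma_{v(\omega^*)}(X),\qquad \bar R:=\frac{R(x)}{R(x)+\delta},\qquad \Xi:=\frac{\sum_{i\in A}b_i\,g(e_i\mid x)}{R(x)+\delta}.$$

**Claim 5.1.** *At every time $\tau>0$ at which $W$ does not jump,*

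$$F'(\tau)\le\mathbf E_\mu\Big[\Delta_1-\frac\lambda2\Gamma\Big]+9B+2.$$

*Proof.* For $\tau>0$, the law $\mu$ has full support. The probability flow from $X$ to $X+u$ is $Q\,C(X,u)\phi(X)$, and the reverse flow is $Q\,C(X,u)\phi(X+u)$. Also, $\frac{d}{d\tau}\ln P_\pi(X)=\Sigma_{\dot\pi}(X)$, where $\dot\pi_u=ay_u/M$. Differentiation therefore gives

$$F'=-\mathbf E_\mu\Sigma_{\dot\pi}(X)-Q\,\mathcal I,\qquad \mathcal I:=\sum_X\sum_{u\notin X}C(X,u)\big(\phi(X)-\phi(X+u)\big)\ln\frac{\phi(X)}{\phi(X+u)} .$$

We bound the two terms separately. For uniform $\omega$, the entry $v_u$ equals $a/M$ with probability $y_u$. So $v$ has mean $\dot\pi$. By (4), the mean of $V_v$ is at most

$$\sum_uy_u\frac{a^2}{M^2}\cdot\frac{4M}{\sigma\tau^2y_u}\le4\sigma N=4B.$$

Hence $-\Sigma_{\dot\pi}(X)\le\bar\psi_1+8B$.

For each $u$, we have $\sum_{X\not\ni u}C(X,u)(\phi(X)+\phi(X+u))\le1$. Cauchy–Schwarz and the inequality $(y-y')\ln(y/y')\ge(y-y')^2/(y+y')$ then give $\mathcal D^2\le|U|\,\mathcal I$. Consequently $n^{27}\mathcal D\le1+Q\mathcal I$.

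Now apply Lemma 2.2 to $v=v(\omega^*)$. By (4), $v\le p$, and $\sum_uv_u=an\le n$. If $Y\subseteq\operatorname{supp}v$, then $[Y]\le z^*$. Adding $Y$ to $X$ thus raises $c([X])$ by at most $t$, and it changes $\ln(R(x)+\delta)$ by $\ln(1-G)\le-G$. Finally, $G$ is subadditive in $Y$ by Lemma 2.1. The lemma yields

$$-Q\mathcal I\le1-n^{27}\mathcal D\le B+2-\mathbf E_\mu\Big[\psi_1(\omega^*)+\frac\lambda2\Gamma\Big].$$

Adding the two bounds proves the claim. $\square$

The next claim shows that the background compensates for rounding $z_s$ down to $\tilde z_s$.

**Claim 5.2.** *In every state, $\ -\frac\lambda2\Gamma-\lambda a\,\Xi\le\mathbf E_{Y'}\Delta_2-\frac{\lambda a}{16}\bar R$.*

*Proof.* For $Y\sim P_{v(\omega^*)}$, the vector $[Y]$ is the join of a random subfamily of the atoms $\tilde z_s$. Each is present independently with probability $1-e^{-a}$. In the exact scheme, $\bigvee_s\tilde z_s=z^*$. Lemma 2.1 then gives $\Gamma\ge a\bar R/2$, which suffices.

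For the coarse scheme, put $\Gamma_0:=(R(x)+\delta)\Gamma$ and $\Xi_0:=(R(x)+\delta)\Xi$. We first bound the bracket in $\psi_2$ at $\omega^*$. Let $S_1:=\{s:\omega^*_s>q\}$, $S_2:=S\setminus S_1$, and $\tilde z:=\bigvee_{s\in S_2}\tilde z_s$.

For $s\in S_1$, the atom $\tilde z_s$ is carried by a background element of weight $q\ge a$. So $[Y']$ stochastically dominates the $S_1$-part of $[Y]$. Applying Lemma 2.1 separately to the two parts of $[Y]$ gives

$$\Gamma_0\ge a\sum_{s\in S_1}\mathbf E\,g(\tilde z_s\mid x'),\qquad \Gamma_0\ge\frac a2\,g(\tilde z\mid x).$$

Since $z^*$ is feasible,

$$\begin{aligned}R(x')=g(z^*\mid x')&\le g(\tilde z\mid x')+\sum_sg(z_s\mid x'\vee\tilde z)\\ &\le g(\tilde z\mid x)+\sum_{s\in S_1}g(z_s\mid x')+\sum_{s\in S_2}\big(g(z_s\mid x)-g(\tilde z_s\mid x)\big).\end{aligned}$$

The last step uses $g(z_s\mid x\vee\tilde z_s)=g(z_s\mid x)-g(\tilde z_s\mid x)$. By (2), $\mathbf E\,R(x')\ge R(x)-\Xi_0$. So the expected bracket at $\omega^*$ is at most

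$$4\Gamma_0/a-R(x)+\Xi_0. \tag{5}$$

Next we average the bracket over uniform $\omega$. Fix $s$, and put $h(\theta):=g(\zeta_s(\theta)\chi_s\mid x)$ and $\tilde h(\theta):=g(\zeta_s(\theta)\chi_s\mid x')$. Both are nonincreasing, and $0\le\tilde h\le h\le R(x)$. The contributions of $s$ are as follows.

- A block $(\theta,2\theta]$ with $\theta\ge q$ contributes at least $2\theta\tilde h(2\theta)-\theta\tilde h(\theta)$. These terms telescope to at least $-q\tilde h(q)\ge-b_qh(q)$.
- In a block $(\theta,2\theta]$ with $\theta<q$, a cell $(\theta',\theta'']$ contributes at least $-b_\theta(h(\theta')-h(\theta''))$. So the block contributes at least $-b_\theta h(\theta)$.
- The cell $(0,\theta_0]$ contributes at least $-R(x)/(2n)$.

Summing over $s$, the average bracket is at least $-\Xi_0-R(x)/2$. Subtracting (5) and restoring the prefactor gives

$$\mathbf E_{Y'}\Delta_2\ge\frac{\lambda a}{16}\bar R-\frac{\lambda a}4\,\Xi-\frac\lambda2\Gamma. \qquad\square$$

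It remains to account for the cost of the background.

**Claim 5.3.** *At every time $\tau>0$, with expectations over $W$,*

$$\frac{a\ln n}t\sum_{i\in A}b_i\,\mathbf E\big[c(w\vee e_i)-c(w)\big]\le\mathbf E\,\Delta_3+6\ln n .$$

*Proof.* Only the coarse scheme needs an argument. The set $W$ contains each $i$ independently with probability $\hat p_i:=1-e^{-\sigma\tau^2b_i/2}$. Let $A^*$ be the index set of the sum defining $\psi_3(\omega^*)$, and put

$$Z:=\sum_{i=(s,\theta)\in A^*}\frac{b_\theta}\theta\Big(\frac{W_i}{\hat p_i}-1\Big),\qquad \Phi:=\sum_{(s,\theta)\in A^*}\frac{b_\theta}{\theta^2}.$$

Then $\mathbf EZ=0$ and $\mathbf EZ^2\le2\Phi/(\sigma\tau^2)$.

Every atom in $A^*$ is at most $z^*$, so $c(w\vee z^*)$ is independent of $Z$. Also, $c(w)-c(w\vee z^*)+t/2$ lies in $[-t/2,t/2]$. It follows that $\mathbf E[c(w)Z]\le\frac t2\sqrt{\mathbf EZ^2}$. Since $\mathbf E[c(w)(W_i/\hat p_i-1)]=\mathbf E[c(w\vee e_i)-c(w)]$, we obtain

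$$\mathbf E\,\psi_3(\omega^*)\le\big(\sqrt{\sigma\Phi/2}-\sigma\Phi\big)\ln n\le\tfrac18\ln n .$$

For uniform $\omega$, a pair $(s,\theta)$ with $\theta\ge\kappa$ appears in $\psi_3$ with probability $\theta$. So $\mathbf E\bar\psi_3$ falls short of the left side of the claim by $\ln n$ times the sum of two terms.

The first term is $\sigma n\sum_{\theta\ge\kappa}b_\theta/\theta\le\sigma n(2+k/K)\le9/2$. The second comes from the pairs with $\theta<\kappa$. Since atoms cost at most $t$, it is at most

$$an\sum_{\theta<\kappa}\theta\le qn\kappa=2^{-k}q^2n\le1,$$

where we used $q^2n<4C_0T\sigma n\le9C_0T\le 2^k$. Finally, $\frac18+\frac92+1\le6$. $\square$

*Proof of Theorem 3.2.* When $i$ enters $W$, the law $\mu$ does not jump, and $H(X)$ increases by at most

$$\frac{\ln n}t\big(c(w\vee e_i)-c(w)\big)-\frac{\lambda\,g(e_i\mid x)}{R(x)+\delta}.$$

This happens at rate $ab_i$. Add the expected jumps to the integral of $F'$, and apply Claims 5.1–5.3. With $\Delta:=\Delta_1+\Delta_2+\Delta_3$ and $9B+2+6\ln n\le10B$, we get for every $\tau_1\le J$

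$$\mathbf EF(\tau_1)-F(0)\le\int_0^{\tau_1}\mathbf E\Big[\Delta-\frac{\lambda\sigma\tau}{16}\bar R\Big]d\tau+10B\tau_1. \tag{6}$$

Initially $X=W=\emptyset$, so $F(0)\le2qN+\lambda\ln2=2BJ+\lambda\ln2$. At all times, $F\ge\frac{\ln n}t\mathbf E_\mu c(x)+\lambda\ln\delta$. Also $\lambda\ln(2/\delta)\le\lambda T=BJ$. Now average (6) over $\tau_1\in[0,J]$. With $\tau$ denoting the random final time of the round, this gives

$$\mathbf E\Big[\frac{\ln n}t\,c(x)+\frac{\lambda\sigma}{16}\tau(J-\tau)\bar R\Big]\le\mathbf E[(J-\tau)\Delta]+8BJ. \tag{7}$$

Average (7) over $\omega^*\in\prod_s\zeta_s^{-1}(z^*(s))$. Then $(J-\tau)\Delta$ becomes the $\nu$-weighted loss of the round minus the loss of $z^*$, summed over the coordinates. By Fact 2.3 and the choice of $I$, the average of this difference over the $I$ rounds is always at most $1\le BJ$. Hence, for a uniformly random round,

$$\mathbf E\Big[\frac{\ln n}t\,c(x)+\frac{\lambda\sigma}{16}\tau(J-\tau)\bar R\Big]\le9BJ=9\lambda T.$$

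Both terms are nonnegative. Markov's inequality gives $\Pr[c(x)>648Jt]\le1/8$. If $J/4\le\tau\le3J/4$ and $R(x)>\delta$, then by (3) the second term is at least $3\lambda\sigma J^2/512\ge96\lambda T$. So this event also has probability at most $1/8$.

Since $\Pr[J/4\le\tau\le3J/4]=1/2$, with probability at least $1/4$ the algorithm records a vector with $R(x)\le\delta$ and

$$c(x)\le648Jt=O\big(\sqrt{NT/\ln n}\big)\cdot\mathrm{OPT}.$$

The coarse value of $N$ gives (a), and the exact value gives (b). Taking the best of $3n$ independent runs reduces the failure probability below $2^{-n}$. A round has at most $Q|U|J+|A|=\mathrm{poly}(n)$ clock events in expectation, so the running time is as stated.

Finally, we treat the cases excluded in Section 3.

- For bounded $n$, return the $2n$-approximation $x^0$.
- In the coarse scheme, $q>1$ implies $T>n/(9C_0)$. In that case, and whenever $T>n$, the vector $x^0$ satisfies (a).
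- In the exact scheme, $T\le n/\ln^2n$ ensures $q\le1$ for large $n$. If $L>n$, then (a) implies (b). $\square$

## 6 Conclusions

For monotone subadditive costs, DR-submodular cover admits a polynomial-time ratio that depends on neither the curvature nor $r$. Our ratios are optimal up to constants in the two regimes of Section 1.1, and monotonicity cannot be dropped.

Two questions remain open. For intermediate $r$ or extremely small $\delta$, our bounds do not match, although the gap is $O(\sqrt{\ln n})$ throughout the range of Theorem 4.1. We also do not know whether these ratios can be attained in a running time close to that of [10].

## A Proof of Lemma 2.1

A DR-submodular function satisfies $f(x)+f(y)\ge f(x\vee y)+f(x\wedge y)$ [10, Lemma 2.1]. For $x\le x'$, apply this to $x\vee y$ and $x'$. By monotonicity, $f(x\vee y)+f(x')\ge f(x'\vee y)+f(x)$. Hence

$$g(y\mid x)=\min\{R(x),\,(f(x\vee y)-f(x))/\alpha\}$$

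is nonincreasing in $x$. Subadditivity follows from $g(y\vee y'\mid x)=g(y\mid x)+g(y'\mid x\vee y)$.

Give each $u$ an exponential clock of rate $v_u$, and let $Y_\theta$ be the set of elements whose clocks have rung by time $\theta$. Then $Y:=Y_1\sim P_v$, and

$$\mathbf E\,g([Y]\mid x)=\int_0^1\sum_uv_u\,\mathbf E\,g(e_u\mid x\vee[Y_\theta])\,d\theta .$$

The integrand is nonincreasing in $\theta$, which proves (2).

By subadditivity, $\sum_ug(e_u\mid x\vee[Y])\ge g([U]\mid x)-g([Y]\mid x)$. If all $v_u=a$, then (2) gives $(1+a)\,\mathbf E\,g([Y]\mid x)\ge a\,g([U]\mid x)$. $\square$

## B Proof of Lemma 2.2

We omit the subscript $v$ until Step 4.

**Step 1: A likelihood ratio.** For $\theta\ge0$,

$$\frac{P_{\pi+\theta v}(X)}{P_\pi(X)}=\prod_{u\in X}\Big(1+\frac{(1-p_u)(1-e^{-\theta v_u})}{p_u}\Big)\prod_{u\notin X}e^{-\theta v_u}\le e^{\theta\Sigma(X)}. \tag{8}$$

**Step 2: Two unlikely events.** Draw $X\sim\mu$ and $Y\sim P_v$ independently, and put $X':=X\cup Y$. For $\xi\ge0$ and real $\xi'$, define

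$$E_1:=\{\phi(X')\le\phi(X)/2,\ \ \Sigma(X')\le\xi\},$$

$$E_2:=\{\phi(X')>\phi(X)/2,\ \ H(X)-H(X')-\Sigma(X')\ge\xi'\}.$$

Changing the law of $X$ from $\mu$ to $P_\pi$ gives

$$\Pr[E_1]\le2\,\mathbf E_{X\sim P_\pi,\,Y}\Big[e^{-H(X)}\,|\phi(X)-\phi(X')|\,\mathbf 1\{\Sigma(X')\le\xi\}\Big].$$

Generate $Y$ by clocks as in Appendix A. Bound $|\phi(X)-\phi(X')|$ by the sum of the absolute changes of $\phi$ along the path $X\cup Y_\theta$, $0\le\theta\le1$.

Consider a jump from $Z$ to $Z+u$ on this path. If $\Sigma(X')\le\xi$, then $\Sigma(Z)\le\xi$, since $\Sigma$ is monotone. The hypothesis on $H$ gives $e^{-H(X)}\le n\min\{e^{-H(Z)},e^{-H(Z+u)}\}$. At time $\theta$ the path has law $P_{\pi+\theta v}$, and it gains $u$ at rate $v_u\le p_u$. By (8), $P_{\pi+\theta v}(Z)\le e^\xi P_\pi(Z)$ whenever $\Sigma(Z)\le\xi$. Summing over $Z$ and $u$ and integrating over $\theta$, we obtain

$$\Pr[E_1]\le2ne^\xi\,\mathcal D. \tag{9}$$

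On $E_2$ we have $e^{-H(X)}\phi(X)\le2e^{-\xi'}e^{-H(X')-\Sigma(X')}\phi(X')$. The same change of law, followed by (8), gives

$$\Pr[E_2]\le2e^{-\xi'}\sum_ZP_{\pi+v}(Z)\,e^{-\Sigma(Z)}e^{-H(Z)}\phi(Z)\le2e^{-\xi'}\sum_Z\mu(Z)=2e^{-\xi'}. \tag{10}$$

**Step 3: Unstable sets are rare.** Call $X$ *unstable for $v$* if

$$\Sigma(X)+2V\le\min\{2B,\ \lambda\Gamma(X)-B\}.$$

Fix such an $X$. Since $\lambda G\in[0,\lambda]$ has mean $\lambda\Gamma(X)$, we have $\lambda G\ge\lambda\Gamma(X)-1$ with probability at least $1/\lambda$.

Since $v\le p$ and $e^y-1\le2y$ on $[0,1]$, we also have $\mathbf E\exp(\sum_{u\in Y}v_u/p_u)\le e^{2V}$. By Markov's inequality, $\Sigma(X')\le\Sigma(X)+2V+\ln(2\lambda)$ except with probability at most $1/(2\lambda)$.

Both events therefore hold with probability at least $1/(2\lambda)$. When they do, $E_1$ or $E_2$ occurs with

$$\xi:=2B+\ln(2\lambda),\qquad \xi':=B-1-\ln n-\ln(2\lambda).$$

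By (9) and (10),

$$\mu(\text{unstable for }v)\le2\lambda\big(2ne^\xi\mathcal D+2e^{-\xi'}\big)\le8n^5\big(n^{18}\mathcal D+e\,n^{-9}\big). \tag{11}$$

**Step 4: Scaling.** Call $X$ *bad* if $\Sigma_v(X)+2V_v<\frac\lambda2\Gamma_v(X)-B$. For a bad $X$, let $\theta$ be the largest of $1,\frac12,\frac14,\dots$ with $\theta\lambda\Gamma_v(X)\le4B$. Either $\theta=1$ or $\theta\lambda\Gamma_v(X)>2B$. In particular $\theta\ge1/\lambda$, so at most $n$ values of $\theta$ occur.

A sample of $P_v$ is the union of $1/\theta$ independent samples of $P_{\theta v}$. Subadditivity of $G$ therefore gives $\Gamma_{\theta v}\ge\theta\Gamma_v$. Moreover,

$$\Sigma_{\theta v}(X)+2V_{\theta v}\le\theta\big(\Sigma_v(X)+2V_v\big)<\tfrac12\theta\lambda\Gamma_v(X)-\theta B\le\min\{2B,\ \theta\lambda\Gamma_v(X)-B\}.$$

The last inequality holds in both cases, $\theta=1$ and $\theta\lambda\Gamma_v(X)>2B$. So $X$ is unstable for $\theta v$.

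Each vector $\theta v$ satisfies the hypotheses of the lemma, so (11) gives $\mu(\text{bad})\le8n^6(n^{18}\mathcal D+e\,n^{-9})$. The quantity $\frac\lambda2\Gamma_v-\Sigma_v-2V_v$ is at most $B$ on sets that are not bad, and at most $\lambda/2+n\le2n^2$ on all sets. For $n\ge44$, its expectation is therefore at most

$$B+16n^{26}\mathcal D+16e/n\le B+1+n^{27}\mathcal D. \qquad\square$$
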